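\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\RV}{\widehat{\Sigma}_{n}}
\newcommand{\PRV}{\widehat{\Sigma}_{n}^{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the oracle inequality \\ for penalized realized variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the oracle inequality of Christensen, Nielsen, and Podolskij for the penalized realized variance (PRV) of a high-dimensional continuous It\^{o} semimartingale. The spectral error of realized variance (RV) is bounded by averaging a scalar exponential supermartingale over Gaussian directions and applying It\^{o}'s formula with a deterministic weight. No matrix concentration inequality, Burkholder--Davis--Gundy inequality, or subdifferential calculus is needed. The resulting bound has explicit constants and no logarithm of the dimension. We also show that the original statement omits a restriction on very large drifts, which its proof uses and without which it is false. We prove the theorem under a weaker restriction, and show that this one is necessary up to a constant.
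\end{abstract}

\section{Introduction} \label{section:introduction}

Let $(Y_t)_{t \in [0,1]}$ be a $d$-dimensional continuous semimartingale, such as a vector of log-prices, observed on a grid of mesh $\Delta_n$. Its quadratic variation (QV) $\Sigma$ is usually estimated by the realized variance (RV)
\begin{equation} \label{eq:rv}
\RV = \sum_{k=1}^{\lfloor \Delta_n^{-1} \rfloor} (\Delta_k^n Y)(\Delta_k^n Y)^{\top}, \qquad \Delta_k^n Y = Y_{k\Delta_n} - Y_{(k-1)\Delta_n}.
\end{equation}
For large $d$ and $\Sigma$ of nearly low rank, \citet{cnp}, henceforth CNP, introduce the penalized realized variance (PRV)
\begin{equation} \label{eq:prv}
\PRV = \argmin_{A \in \mathbb{R}^{d \times d}} \bigl( \norm{\RV - A}_2^2 + \lambda \norm{A}_1 \bigr).
\end{equation}
Their main result (Theorem 2.5 of CNP) asserts that, for $\lambda$ above a threshold and with high probability,
\begin{equation} \label{eq:cnp-oracle}
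\norm{\PRV - \Sigma}_2^2 \leq \norm{\Sigma - A}_2^2 + \min \{ 2\lambda \norm{A}_1, 3\lambda^2 \rank(A) \} \quad \text{for all } A \in \mathbb{R}^{d \times d}.
\end{equation}
Apart from a factor $\log(d)$, the threshold involves only bounds on the drift and on the trace and spectral norm of the spot variance, and not the dimension.

The proof in CNP has four parts. The subdifferential argument of \citet{klt} reduces \eqref{eq:cnp-oracle} to a bound on $\norm{\RV - \Sigma}_\infty$. A Bernstein inequality for unbounded matrix martingales is derived from \citet{tropp}, and so from Lieb's concavity theorem. Its hypothesis is checked by estimating conditional matrix moments of every order, using the Burkholder--Davis--Gundy inequality with the constant of \citet{seidler}. Finally, the drift terms are split off, which takes a second Bernstein bound.

We are not aware of a later, simpler proof. The closest work is \citet[Theorem 2.1]{koike}, who adapts the standard argument for sample covariance matrices to the RV. His bound has no logarithm, but it scales with $d$ and, as he notes, can be much weaker than that of CNP when the trace is small. More recent inequalities for matrix martingales \citep{kroshnin, maitre, martinez} address the second part of the proof, but their variance and tail conditions would still have to be verified for the RV.

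In this paper, we replace the last three parts by one calculation. For each direction $g \in \mathbb{R}^d$, the martingale part of $g^{\top} \RV g$ generates a scalar exponential supermartingale. Averaging over a Gaussian $g$ controls all directions at once, at the price of a random variance term. We insert a deterministic weight $w$, which solves a Riccati equation on each sampling interval. In It\^{o}'s formula, the derivative of $w$ then cancels this variance term and also absorbs the drift. We shorten the first part as well, by using the explicit form of the PRV in place of subdifferentials.

Both probabilistic devices are known. Gaussian averaging is the PAC-Bayesian method, applied to covariance matrices by \citet{catoni}, \citet{oliveira}, and \citet{catoni-giulini}. Our model is \citet{zhivotovskiy}, who uses it to recover the dimension-free bound of \citet{kl} for independent data. It has been applied to weakly dependent matrices by \citet{nakakita}, and to vector martingales by \citet{ziemann} and \citet{chugg}. Riccati weights are the classical means of computing Laplace transforms of quadratic Brownian functionals \citep[Chapter XI]{revuz-yor}. What appears to be new is their combination, which allows any bounded predictable volatility and avoids the truncation of the Gaussian law in Zhivotovskiy's proof. None of the results in these papers is assumed below.

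Section \ref{section:framework} sets out the model. The upper bounds are stated in Section \ref{section:upper}, and Section \ref{section:drift} explains the correction to the original statement. Section \ref{section:conclusion} concludes. All proofs are in the appendix.

\subsection*{Notation}

As in CNP, $\norm{\cdot}_1$, $\norm{\cdot}_2$, and $\norm{\cdot}_\infty$ are the nuclear, Frobenius, and spectral norms. For vectors, $\norm{\cdot}_2$ is the Euclidean norm. We write $\ip{A}{B} = \tr(A^{\top}B)$ and use the elementary bounds $\lvert \ip{A}{B} \rvert \leq \norm{A}_\infty \norm{B}_1$ (trace duality) and $\norm{A}_2^2 \leq \rank(A) \norm{A}_\infty^2$. Throughout, $d \geq 2$, $\Delta_n \in (0,1]$, $N = \lfloor \Delta_n^{-1} \rfloor$, and $t_k = k\Delta_n$.

\section{Theoretical framework} \label{section:framework}

We work in the model of CNP. On a filtered probability space carrying a $d$-dimensional standard Brownian motion $W$, let
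\begin{equation} \label{eq:model}
\mathrm{d}Y_t = \mu_t \dd t + \sigma_t \dd W_t, \qquad t \in [0,1],
\end{equation}
with $\mu$ progressively measurable and $\sigma$ predictable. The spot variance is $c_t = \sigma_t \sigma_t^{\top}$, and $\Sigma = \int_0^1 c_t \dd t$. The coefficients may depend on $W$, and no regularity in time is required.

\subsection{Upper bounds for the PRV} \label{section:upper}

We begin with two deterministic facts. The first is well known \citep[e.g.,][]{cai}.

\begin{proposition} \label{prop:threshold}
If $\RV = \sum_{k=1}^d s_k u_k u_k^{\top}$ is a spectral decomposition and $\lambda \geq 0$, then \eqref{eq:prv} has the unique solution
\begin{equation} \label{eq:threshold}
\PRV = \sum_{k=1}^d \max \{ s_k - \lambda/2, 0 \} u_k u_k^{\top}.
\end{equation}
\end{proposition}

\begin{proposition} \label{prop:oracle}
If $2 \norm{\RV - \Sigma}_\infty \leq \lambda$, then
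\begin{equation} \label{eq:oracle}
\norm{\PRV - \Sigma}_2^2 \leq \norm{\Sigma - A}_2^2 + \min \bigl\{ 2\lambda \norm{A}_1, \tfrac{5}{4} \lambda^2 \rank(A) \bigr\} \quad \text{for all } A \in \mathbb{R}^{d \times d}.
\end{equation}
\end{proposition}

With $(1+\sqrt{2})^2/4$ in place of $5/4$, this inequality goes back to \citet[Theorem 1]{klt}, from whom we keep the idea of splitting the error along the range of $A$.

It remains to bound $\norm{\RV - \Sigma}_\infty$. We do so under the same assumption as CNP.

\medskip
\noindent \textbf{Assumption (A):} There are constants $\nu_\mu \geq 0$ and $0 < \nu_{c,\infty} \leq \nu_{c,2}$ such that, almost surely, $\norm{\mu_t}_2^2 \leq \nu_\mu$, $\tr(c_t) \leq \nu_{c,2}$, and $\norm{c_t}_\infty \leq \nu_{c,\infty}$ for all $t \in [0,1]$.
\medskip

The trace, the drift, and the confidence level $\tau$ enter our bounds through the single quantity
\begin{equation} \label{eq:V}
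V_\tau = \nu_{c,2} + \nu_\mu + \tau \nu_{c,\infty}.
\end{equation}

\begin{theorem} \label{thm:rv}
Under Assumption (A), for each $\tau > 0$, with probability at least $1 - e^{-\tau}$,
\begin{equation} \label{eq:rv-bound}
\norm{\RV - \Sigma}_\infty \leq 30 \sqrt{\nu_{c,\infty} V_\tau \Delta_n} + 60 V_\tau \Delta_n.
\end{equation}
\end{theorem}

The choice $\nu_{c,2} = \nu_\mu = d \nu_{c,\infty}$ gives the bound of \citet{koike}. Together with Proposition \ref{prop:oracle}, Theorem \ref{thm:rv} yields the main result.

\begin{theorem} \label{thm:main}
Let Assumption (A) hold, let $\tau > 0$, and suppose that
\begin{equation} \label{eq:lambda}
\lambda \geq 180 \max \bigl\{ \sqrt{\nu_{c,\infty} V_\tau \Delta_n}, \, V_\tau \Delta_n \bigr\}.
\end{equation}
Then \eqref{eq:oracle}, and hence \eqref{eq:cnp-oracle}, holds with probability at least $1 - e^{-\tau}$. In particular, this is the case if $\gamma \geq 540$,
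\begin{equation} \label{eq:lambda-cnp}
\lambda \geq \gamma \max \Bigl\{ \sqrt{\nu_{c,2} \nu_{c,\infty} \Delta_n (\log(d) + \tau)}, \, \nu_{c,2} \Delta_n (\log(d) + \tau), \, \frac{\nu_{c,2} \nu_\mu \Delta_n}{\nu_{c,\infty}} \Bigr\},
\end{equation}
and
\begin{equation} \label{eq:lambda-drift}
\lambda \geq \gamma \sqrt{\nu_{c,\infty} \nu_\mu \Delta_n}.
\end{equation}
\end{theorem}

Condition \eqref{eq:lambda-cnp} is the hypothesis of Theorem 2.5 of CNP. It already implies \eqref{eq:lambda-drift} whenever $\nu_\mu \leq \nu_{c,2}(\log(d) + \tau)$. For larger drifts, \eqref{eq:lambda-drift} cannot be dropped, as we show in Section \ref{section:drift}.

The two companion results of CNP also follow. The next corollary contains their Theorem 2.4, which has the prefactor $6d$ in place of $e$ and a smaller range of $x$.

\begin{corollary} \label{cor:tail}
Let Assumption (A) hold and set $\gamma = 3600$. Then
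\begin{equation} \label{eq:tail}
\mathbb{P} \bigl( \norm{\RV - \Sigma}_\infty > x \bigr) \leq e \cdot \exp \Bigl( - \frac{x \min \{x, \nu_{c,\infty}\}}{\gamma \nu_{c,2} \nu_{c,\infty} \Delta_n} \Bigr)
\end{equation}
for all $x \geq \gamma \max \{ \nu_\mu \Delta_n, \sqrt{\nu_{c,\infty} \nu_\mu \Delta_n} \}$.
\end{corollary}

\begin{corollary} \label{cor:rate}
Let Assumption (A) hold with $\nu_\mu \leq \nu_{c,2}$. Let $K \geq 1/2$ satisfy $\Delta_n^{-1} \geq K \nu_{c,2}/\nu_{c,\infty}$, and take $\lambda = \gamma \sqrt{K \nu_{c,2} \nu_{c,\infty} \Delta_n}$ with $\gamma \geq 900$. Then, with probability at least $1 - \exp(-K \nu_{c,2}/\nu_{c,\infty})$,
\begin{equation} \label{eq:rate}
\norm{\PRV - \Sigma}_2^2 \leq \tfrac{5}{4} \gamma^2 K \nu_{c,2} \nu_{c,\infty} \rank(\Sigma) \Delta_n.
\end{equation}
\end{corollary}

Taking $K = \log(d)$ recovers Corollary 2.6 of CNP. Taking $K = 1$ removes the logarithmic factor that separates their upper bound from the minimax lower bound in their Theorem 2.7.

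\subsection{Necessity of the drift condition} \label{section:drift}

The proof of Theorem 2.5 of CNP starts by requiring that $\lambda$ exceed a multiple of $\sqrt{\nu_{c,2} \nu_\mu \Delta_n}$, but this requirement is not carried over to \eqref{eq:lambda-cnp}. Since $\nu_{c,\infty} \leq \nu_{c,2}$, condition \eqref{eq:lambda-drift} is weaker, so Theorem \ref{thm:main} covers everything that proof establishes. The following proposition, which is not used in the proofs of the upper bounds, shows that one cannot go further.

\begin{proposition} \label{prop:drift}
For any $d$, $\Delta_n$, $\nu_\mu > 0$, and $0 < \nu_{c,\infty} \leq \nu_{c,2}$, there is a process \eqref{eq:model} satisfying Assumption (A) such that, for every $\lambda \geq \nu_{c,\infty} \sqrt{\Delta_n}$, the event \eqref{eq:cnp-oracle} has probability at most
\begin{equation} \label{eq:drift-bound}
\frac{1024 \lambda^2}{\nu_{c,\infty} \nu_\mu \Delta_n}.
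\end{equation}
\end{proposition}

When $\gamma \geq 2$, the proposition applies to every $\lambda$ that meets \eqref{eq:lambda-cnp}. For such $\lambda$, a guarantee that \eqref{eq:cnp-oracle} holds with probability even $1/2$ therefore forces $\lambda \geq \sqrt{\nu_{c,\infty} \nu_\mu \Delta_n}/46$, which is \eqref{eq:lambda-drift} up to a constant.

For a concrete failure of \eqref{eq:lambda-cnp} alone, fix $d$ and any $\gamma \geq 2$, and take $\tau = \nu_{c,2} = \nu_{c,\infty} = 1$ and $\Delta_n = \nu_\mu^{-2}$. For large $\nu_\mu$, condition \eqref{eq:lambda-cnp} permits $\lambda = \gamma \sqrt{\Delta_n (\log(d)+1)}$. Then \eqref{eq:drift-bound} equals $1024 \gamma^2 (\log(d)+1)/\nu_\mu$, which tends to zero as $\nu_\mu \to \infty$. The results that CNP deduce from their theorem assume $\nu_\mu \leq \nu_{c,\infty}$ and are not affected.

\section{Conclusion} \label{section:conclusion}

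The oracle inequality for the PRV follows from It\^{o}'s formula, a scalar exponential supermartingale, and elementary linear algebra. The argument treats drift and volatility together and never refers to the dimension. It removes the logarithmic factor from the tuning parameter and supplies, in sharp form, the drift condition missing from the original statement.

\appendix

\section{Appendix of proofs} \label{appendix:proofs}

The first four proofs make up the complete proof of Theorem \ref{thm:main}. Besides It\^{o}'s formula, we use one fact from stochastic calculus. If $L$ is a real continuous local martingale with $L_0 = 0$ and quadratic variation $[L]$, then $\exp(L - \frac{1}{2}[L])$ is a positive local martingale, so by Fatou's lemma
\begin{equation} \label{eq:supermartingale}
\E \exp \bigl( L_t - \tfrac{1}{2} [L]_t \bigr) \leq 1.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:threshold}]
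Let $S$ be the right-hand side of \eqref{eq:threshold} and put $Z = \RV - S = \sum_k \min\{s_k, \lambda/2\} u_k u_k^{\top}$. Then $S$ is positive semidefinite, and
\begin{equation} \label{eq:Z}
\norm{Z}_\infty \leq \tfrac{\lambda}{2}, \qquad SZ = \tfrac{\lambda}{2} S.
\end{equation}
Hence $2\ip{Z}{S} = \lambda \norm{S}_1$, while $2\ip{Z}{A} \leq \lambda \norm{A}_1$ for every $A$. Expanding the square of $\RV - A = Z + (S - A)$ gives
\begin{equation*}
\norm{\RV - A}_2^2 + \lambda \norm{A}_1 \geq \norm{\RV - S}_2^2 + \lambda \norm{S}_1 + \norm{S - A}_2^2. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Keep $S$ and $Z$, and put $R = \RV - \Sigma$, $D = S - \Sigma = R - Z$, and $H = S - A$. Then $\norm{R}_\infty \leq \lambda/2$ and $\norm{D}_\infty \leq \lambda$, and the quantity to be bounded is
\begin{equation} \label{eq:excess}
\norm{S - \Sigma}_2^2 - \norm{\Sigma - A}_2^2 = 2\ip{D}{H} - \norm{H}_2^2.
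\end{equation}
For any orthogonal projection $\Pi$, \eqref{eq:Z} and trace duality give $\ip{Z}{\Pi S} = \frac{\lambda}{2} \tr(\Pi S) = \frac{\lambda}{2} \norm{\Pi S \Pi}_1 \geq \ip{R}{\Pi S \Pi}$. Therefore
\begin{equation} \label{eq:projection}
\ip{D}{\Pi S} \leq \ip{R}{\Pi S (I_d - \Pi)}.
\end{equation}
With $\Pi = I_d$ this reads $\ip{D}{S} \leq 0$, so \eqref{eq:excess} is at most $-2\ip{D}{A} \leq 2\lambda \norm{A}_1$.

Next, let $P$ be the orthogonal projection onto the range of $A$, and take $\Pi = I_d - P$. Since $\Pi S = \Pi H$, \eqref{eq:projection} yields
\begin{equation*}
\ip{D}{H} \leq \ip{D}{PH} + \ip{R}{\Pi H P} = \ip{G}{H}, \qquad G = PD + \Pi R P.
\end{equation*}
So \eqref{eq:excess} is at most $2\ip{G}{H} - \norm{H}_2^2 \leq \norm{G}_2^2$. The two summands of $G$ are orthogonal and have rank at most $\rank(A)$, whence $\norm{G}_2^2 \leq (\lambda^2 + \lambda^2/4) \rank(A)$.
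\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rv}]
Dividing $Y$ by $\sqrt{\nu_{c,\infty}}$, we may assume that $\nu_{c,\infty} = 1$. Write $r = \nu_{c,2} \geq 1$ and $V = V_\tau = r + \nu_\mu + \tau$. Set $b = \sqrt{13\Delta_n/V}$, and let $a$ be either of the two numbers $\pm(b + 13\Delta_n)$. For $t \in (t_{k-1}, t_k]$ and $k \leq N$, define
\begin{equation*}
X_t = Y_t - Y_{t_{k-1}}, \qquad w_t = \frac{1}{a - 13(t_k - t)}.
\end{equation*}
The denominator is at least $b$ in absolute value, so on each of these intervals
\begin{equation} \label{eq:weight}
w_t' = -13 w_t^2, \qquad w_{t_k} = 1/a, \qquad \lvert a w_t - 1 \rvert \leq 13\Delta_n/b.
\end{equation}
All integrals below run over $(0, t_N]$.

\medskip
\noindent \emph{Step 1: Gaussian averaging.} Define a random matrix and a random polynomial on $\mathbb{R}^d$ by
\begin{equation*}
M = \int w_t X_t (\sigma_t \dd W_t)^{\top}, \qquad F(g) = 2 g^{\top} M g - 2 \int w_t^2 (g^{\top} X_t)^2 \, g^{\top} c_t g \dd t.
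\end{equation*}
For fixed $g$, \eqref{eq:supermartingale} with $\mathrm{d}L_t = 2 w_t (g^{\top} X_t) g^{\top} \sigma_t \dd W_t$ shows that $\E e^{F(g)} \leq 1$. Let $\E_\xi$ denote integration over $\xi \sim \mathcal{N}(0, I_d/r)$, with the sample path held fixed. By Tonelli's theorem and Markov's inequality, the event $\Omega_a = \{ \E_\xi e^{F(\xi)} \leq 2e^{\tau} \}$ has probability at least $1 - e^{-\tau}/2$. On $\Omega_a$, a shift of the Gaussian density and Jensen's inequality give, for all $u \in \mathbb{R}^d$ with $\norm{u}_2 \leq 1$,
\begin{equation} \label{eq:shift}
\tau + \log 2 \geq \log \E_\xi \exp \bigl( F(u + \xi) - r u^{\top} \xi - \tfrac{r}{2} \norm{u}_2^2 \bigr) \geq \E_\xi F(u + \xi) - \tfrac{r}{2}.
\end{equation}
Put $g = u + \xi$ and $Q = Q_u = \E_\xi [g g^{\top}] = uu^{\top} + I_d/r$. Then $\norm{Q}_\infty \leq 2$ and $0 \leq \ip{Q}{c_t} \leq 2$. Every real Gaussian variable $z$, centered or not, satisfies $\E z^4 \leq 3(\E z^2)^2$. By the Cauchy--Schwarz inequality, $\E_\xi [(g^{\top}x)^2 (g^{\top}y)^2] \leq 3 (x^{\top}Qx)(y^{\top}Qy)$ for $x, y \in \mathbb{R}^d$. Summing over the columns $y$ of $\sigma_t$, we get
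\begin{equation*}
\E_\xi \bigl[ (g^{\top} X_t)^2 \, g^{\top} c_t g \bigr] \leq 3 \ip{Q}{c_t} X_t^{\top} Q X_t \leq 6 X_t^{\top} Q X_t.
\end{equation*}
Thus \eqref{eq:shift} implies that, on $\Omega_a$ and for all $\norm{u}_2 \leq 1$,
\begin{equation} \label{eq:step1}
2\ip{Q}{M} - 12 \int w_t^2 X_t^{\top} Q X_t \dd t \leq \tau + \log 2 + \tfrac{r}{2}.
\end{equation}

\medskip
\noindent \emph{Step 2: It\^{o}'s formula.} Apply It\^{o}'s formula to $w_t X_t X_t^{\top}$ on each sampling interval, at whose left end $X$ starts from zero, and sum over $k$. By \eqref{eq:weight}, almost surely,
\begin{equation*}
\frac{\RV}{a} - \int w_t c_t \dd t = M + M^{\top} + \int \bigl( w_t X_t \mu_t^{\top} + w_t \mu_t X_t^{\top} - 13 w_t^2 X_t X_t^{\top} \bigr) \dd t.
\end{equation*}
Take the inner product with $Q$. Since
\begin{equation*}
2 w_t X_t^{\top} Q \mu_t \leq w_t^2 X_t^{\top} Q X_t + \mu_t^{\top} Q \mu_t \leq w_t^2 X_t^{\top} Q X_t + 2\nu_\mu,
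\end{equation*}
the result is at most the left-hand side of \eqref{eq:step1} plus $2\nu_\mu$. So, almost surely on $\Omega_a$, for all $\norm{u}_2 \leq 1$,
\begin{equation} \label{eq:step2}
\frac{1}{a} \Bigl\langle Q, \RV - \int a w_t c_t \dd t \Bigr\rangle \leq \tau + \log 2 + \tfrac{r}{2} + 2\nu_\mu \leq 2V.
\end{equation}

\medskip
\noindent \emph{Step 3: Removing the weight.} By \eqref{eq:weight}, $0 \leq \ip{Q}{c_t} \leq 2$, and $1 - t_N \leq \Delta_n$, replacing $\int a w_t c_t \dd t$ by $\Sigma$ changes the inner product in \eqref{eq:step2} by at most $26\Delta_n/b + 2\Delta_n$. Using both signs of $a$, we find that with probability at least $1 - e^{-\tau}$, for all $\norm{u}_2 \leq 1$,
\begin{equation*}
\lvert \ip{Q_u}{\RV - \Sigma} \rvert \leq 2V(b + 13\Delta_n) + \frac{26\Delta_n}{b} + 2\Delta_n \leq 4\sqrt{13 V \Delta_n} + 28 V \Delta_n.
\end{equation*}
As $uu^{\top} = Q_u - Q_0$, the norm $\norm{\RV - \Sigma}_\infty = \sup_{\norm{u}_2 \leq 1} \lvert \ip{uu^{\top}}{\RV - \Sigma} \rvert$ is at most twice this bound. Since $8\sqrt{13} < 30$, \eqref{eq:rv-bound} follows.
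\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under \eqref{eq:lambda}, the right-hand side of \eqref{eq:rv-bound} is at most $\lambda/2$, so Proposition \ref{prop:oracle} applies with probability at least $1 - e^{-\tau}$. For the second claim, $d \geq 2$ gives $1 + \tau \leq 2(\log(d) + \tau)$, and hence
\begin{equation*}
V_\tau \leq 3 \max \{ \nu_{c,2} (\log(d) + \tau), \nu_\mu \}.
\end{equation*}
Since $\nu_\mu \leq \nu_{c,2} \nu_\mu / \nu_{c,\infty}$, conditions \eqref{eq:lambda-cnp} and \eqref{eq:lambda-drift} bound both terms of the maximum in \eqref{eq:lambda} by $3\lambda/\gamma \leq \lambda/180$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Write the right-hand side of \eqref{eq:tail} as $e^{1-\tau}$. We may assume $\tau > 1$, so that $V_\tau \leq 2\tau \nu_{c,2} + \nu_\mu$. The value of $\tau$ and the restriction on $x$ then give $\nu_{c,\infty} V_\tau \Delta_n \leq 3x^2/\gamma$ and $V_\tau \Delta_n \leq 3x/\gamma$. The right-hand side of \eqref{eq:rv-bound} is therefore at most $(30\sqrt{3/\gamma} + 180/\gamma) x \leq x$.
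\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Take $\tau = K\nu_{c,2}/\nu_{c,\infty}$. Then $V_\tau \leq 5K\nu_{c,2}$, and $K \nu_{c,2} \Delta_n \leq \sqrt{K \nu_{c,2} \nu_{c,\infty} \Delta_n}$ by the condition on $\Delta_n$. So \eqref{eq:lambda} holds, and \eqref{eq:rate} follows from \eqref{eq:oracle} with $A = \Sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
By scaling, let $\nu_{c,\infty} = 1$, so that $\Delta_n \leq \sqrt{\Delta_n} \leq \lambda$. Put $m = \sqrt{\nu_\mu \Delta_n}$. We may assume $\lambda \leq m/32$, since otherwise \eqref{eq:drift-bound} exceeds one.

Let $e_1$ be the first coordinate vector, and let $\zeta_k$ and $\eta_k$ be the increments of $e_1^{\top} W$ over the first and second half of $(t_{k-1}, t_k]$. Take $\sigma_t = e_1 e_1^{\top}$. Take $\mu_t = \sqrt{\nu_\mu} \sgn(\zeta_k) e_1$ on the second half of $(t_{k-1}, t_k]$ for $k \leq N$, and $\mu_t = 0$ elsewhere. This drift is predictable, Assumption (A) holds, and $\Sigma = e_1 e_1^{\top}$. The variable $U = e_1^{\top} (\RV - \Sigma) e_1$ is almost surely equal to
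\begin{equation*}
\sum_{k=1}^N (\zeta_k + \eta_k)^2 + m \sqrt{\Delta_n} \sum_{k=1}^N (\zeta_k + \eta_k) \sgn(\zeta_k) + \frac{m^2 t_N}{4} - 1.
\end{equation*}
Each sum has independent terms. Those of the first have mean $\Delta_n$ and variance $2\Delta_n^2$. Those of the second have mean $\E \lvert \zeta_k \rvert = \sqrt{\Delta_n/\pi}$ and variance at most $\Delta_n$. Since $\max\{1 - \Delta_n, 1/2\} \leq t_N \leq 1$,
\begin{equation*}
\E U = t_N \Bigl( 1 + \frac{m}{\sqrt{\pi}} + \frac{m^2}{4} \Bigr) - 1 \geq \frac{m(2+m)}{8} - \lambda, \qquad \sqrt{\operatorname{Var}(U)} \leq (2+m)\lambda.
\end{equation*}
On the event \eqref{eq:cnp-oracle}, the choice $A = \Sigma$ gives $\norm{\PRV - \Sigma}_2 \leq \sqrt{3} \lambda$. By \eqref{eq:Z}, it follows that $U \leq (\sqrt{3} + \frac{1}{2})\lambda \leq 3\lambda$. But $4\lambda \leq m/8$ implies $\E U - 3\lambda \geq m(2+m)/16$, so Chebyshev's inequality yields $\mathbb{P}(U \leq 3\lambda) \leq (16\lambda/m)^2$, which is smaller than \eqref{eq:drift-bound}.
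\end{proof}

\end{document}
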